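# Escape of the grey wolf optimizer from local minima on coordinate hyperplanes: a lower bound and a matching example with critical dimension eight

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Shi analyzed the global convergence of the grey wolf optimizer (GWO) with frozen leaders and argued that moving leaders can only help. We determine how far this holds at a local minimum in $\mathbb R^D$ with $z$ zero coordinates, $1\le z<D$. The algorithm is their original GWO, with a fixed swarm size and no boundary handling. It starts in the basin of the local minimum and must enter a cube of half-width $\varepsilon$ that is separated from this minimum in every coordinate. The answer depends on the irrational root $\kappa=6.47\ldots$ of their moment formula.

For every basin with a mild growth condition, which includes nondegenerate minima, we prove two lower bounds. If $D<(1+\kappa)z$, the success probability tends to 0 with $\varepsilon$, uniformly over all iteration budgets. If $D>(1+\kappa)z$, at least $\varepsilon^{-D/\sigma+o(1)}$ iterations are needed, where $\sigma=1-z\kappa/(D-z)$. An explicit terraced basin attains both the threshold and the exponent. In particular, there is a family of Lipschitz functions, one for each $D\ge2$, on which the GWO is globally convergent if and only if $D\ge8$.

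## 1. Introduction

A basic question about a meta-heuristic is whether a large enough budget makes it find the global optimum with probability close to 1. For the grey wolf optimizer (GWO) [1], Wang and Shi [2-3] studied this question under the stagnation assumption, which freezes the three leading agents. Their key observation is that, early in a run, the even moments of an agent's position stay bounded up to order 6 and diverge from order 8 on. From this they deduced global convergence under stagnation. Supported by simulations, they also asserted that the original GWO searches at least as well as the frozen one, and they left a proof of its global convergence to future work.

The classical sufficient conditions for global convergence are those of Solis and Wets [4]. Rudolph [5] showed that an evolution strategy can violate them, because its steps may shrink so fast that the escape probabilities are summable. Glasmachers [6] gave a related summability criterion. Later negative results concern probabilistic direct search [7] and a swarm method started inside an invariant coordinate subspace [8]. For the GWO, experiments have revealed a bias towards the origin [9] and stalling at non-optimal points [10]. To our knowledge, no threshold for trapping, and no matching bounds on the time to escape a local minimum, have been published for the GWO with moving leaders.

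This paper gives both for a local minimum with $z$ zero coordinates, $1\le z<D$, when no boundary handling is used. We prove a lower bound for every basin that satisfies a mild growth condition, and we construct one basin that attains it. The threshold is $D=(1+\kappa)z$, where $\kappa=6.47\ldots$ is the exact location of the moment transition found in [3]. Below the threshold the asserted global convergence fails, even for quartic polynomials. Above it the GWO converges on our example, but moving the leaders is costly. For $D=8$ and $z=1$, the budget needed to enter a cube of half-width $\varepsilon$ rises from at most $\varepsilon^{-8-o(1)}$ to more than $\varepsilon^{-105}$.

Two ideas are borrowed. Failure through summable escape probabilities is the mechanism of [5]. The principle that a recursion $X\mapsto MX+Q$ has the tail exponent solving $\mathbb E|M|^\kappa=1$ is due to Kesten [11] and Goldie [12]. Their theorems do not cover leaders that depend on the agents, so we prove the required estimates directly.

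Section 2 recalls the algorithm and the stagnation analysis. Section 3 states the two main propositions. Section 4 presents the lemmas behind them, section 5 draws consequences, and section 6 concludes. The proofs are in the Appendix.

## 2. A summary of the GWO and the stagnation analysis

There are $N\ge3$ agents $\mathbf x_i(t)\in\mathbb R^D$ and three leaders $\mathbf p_k(t)$. For $t=1,\dots,T-1$, put $a=2(1-t/T)$ and

$$x_{ij}(t+1)=\frac13\sum_{k=1}^3\Big(p_{kj}(t)+A_k\,\big|C_kp_{kj}(t)-x_{ij}(t)\big|\Big). \tag{2.1}$$

The variables $A_k\sim U[-a,a]$ and $C_k\sim U[0,2]$ are independent and are drawn afresh for every $i,j,t$. As in [3], new solutions are not projected onto a box.

The initial leaders are the best three initial agents. After each iteration, the $N$ new solutions are offered to the leaders in turn. A solution $\mathbf x$ is *accepted* if $f(\mathbf x)<f(\mathbf p_3)$. It then takes the place of the first $\mathbf p_k$ with $f(\mathbf x)<f(\mathbf p_k)$. In [3, Eqs. (2.3)-(2.5)] the displaced leader is discarded. Our results also hold if it is demoted, because we use only the following properties.

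**(L1)** The values $f(\mathbf p_1)\le f(\mathbf p_2)\le f(\mathbf p_3)$ never increase. The leaders change only when an accepted solution joins them.

**(L2)** Suppose that solutions with values $y_1\le y_2\le y_3$ are offered in this order, possibly with others in between. Afterwards $f(\mathbf p_3)\le y_3$.

Property (L2) is familiar from patience sorting [13]. By induction on $k$, the solution with value $y_k$ cannot take a place before the $k$th, so $f(\mathbf p_k)\le y_k$ once it has been offered.

Under stagnation, the recursion in [3] for the central moment of even order $r$ has leading coefficient $(a/2)^r\psi(r)$, where

$$\psi(r)=\Big(\frac23\Big)^r\frac{3^{r+3}-3}{4(r+1)(r+2)(r+3)}. \tag{2.2}$$

The argument of [3] uses $\psi(6)<1<\psi(8)$. We use the positive real root $\kappa$ of $\psi(\kappa)=1$.

Table I Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathbf x^*$ | The local minimizer |
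| $z$, $m=D-z$ | Numbers of zero and nonzero coordinates of $\mathbf x^*$ |
| $\rho(\mathbf x)$ | $\lVert\mathbf x-\mathbf x^*\rVert_\infty$ |
| $B(r)$, $\Sigma(r)$ | The cube $\{\rho\le r\}$ and the shell $\{r/2\le\rho\le r\}$ |
| $s_j(t)$ | The leader scale $\max_k\lvert p_{kj}(t)\rvert$ |
| $\sigma$ | $1-z\kappa/m$ |

The letters $c,K$ denote positive constants that may change from line to line. They may depend on $N$, $D$, the basin and fixed auxiliary parameters. They do not depend on $t$, $T$ or $\varepsilon$.

## 3. Mathematical modelling of escape without the stagnation assumption

### 3.1 Problem formulation

Let $f$ have a unique global minimizer. We call the GWO *globally convergent* on $f$ if, for every box $S_0$ containing that minimizer in its interior, the probability that some agent enters $S_0$ tends to 1 as $T\to\infty$. This is the property addressed by the proof in [3].

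Assume $z,m\ge1$. The update (2.1) commutes with dilations, so we may normalize the local minimizer by

$$x_j^*=0\quad(j\le z),\qquad |x^*_j|\ge5\quad(j>z).$$

Put $\Omega=B(1)$. A Borel function $w:\mathbb R^D\to\mathbb R$ is a *well* at $\mathbf x^*$ if, for each $\eta>0$ and all sufficiently small $r$,

$$\sup_{B(r^{1+\eta})}w<\inf_{\{\rho\ge r\}}w. \tag{3.1}$$

For example, a continuous coercive function is a well if $\mathbf x^*$ is its only global minimizer and $w-w(\mathbf x^*)\asymp\rho^q$ near $\mathbf x^*$ for some $q>0$. The *basin* of a well is

$$V=\Big\{\mathbf x\in\Omega:\ w(\mathbf x)\le\inf_{\mathbb R^D\setminus\Omega}w\Big\}.$$

It contains a neighborhood of $\mathbf x^*$. If the GWO on $w$ starts in $V$, its leaders stay in $\Omega$ by (L1).

Fix a point $\mathbf g$ with $|g_j-x_j^*|\ge3/4$ for all $j$, and let

$$S=\mathbf g+[-\varepsilon,\varepsilon]^D,\qquad0<\varepsilon\le1/8.$$

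The objective $f$ is any Borel function equal to $w$ outside $S$. Every point better than $\mathbf x^*$ then lies in $S$. Let $\tau$ be the first time at which an agent is in $S$, with $\tau=\infty$ if this never happens.

Our example is the *terraced well*

$$w(\mathbf x)=\phi(\rho(\mathbf x)),\qquad\phi(r)=\text{length of }\ [0,r]\setminus\bigcup_{n\ge0}\Big[r_{n+1},\frac{r_n}2\Big],\qquad r_n=4^{-n^3}. \tag{3.2}$$

The profile $\phi$ is nondecreasing and 1-Lipschitz, and it is constant on each terrace $[r_{n+1},r_n/2]$. Since $\log r_{n+1}/\log(r_n/2)\to1$, no terrace contains $[r^{1+\eta},r]$ when $r$ is small. Thus (3.1) holds. The basin is $V=\Omega$.

### 3.2 The lower bound and the matching example

**Proposition 1**

Let $w$ be any well, let $f=w$ outside $S$, and let the initial agents be independent and uniform in $V$. For every $\delta>0$ and $\beta<z\kappa/m$ there is $K$ such that, for all $T$ and $\varepsilon$,

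$$\mathbb P\{\tau\le T\}\le\delta+K\varepsilon+K\varepsilon^D\sum_{t=1}^Tt^{-\beta}. \tag{3.3}$$

Consequently, as $\varepsilon\to0$:

(1) If $D<(1+\kappa)z$, then $\sup_T\mathbb P\{\tau\le T\}\to0$.

(2) If $D>(1+\kappa)z$ and $T\le\varepsilon^{-D/\sigma+\eta}$ for a fixed $\eta>0$, then $\mathbb P\{\tau\le T\}\to0$.

**Proposition 2**

Let $w$ be the terraced well and $\mathbf g=\mathbf x^*+(3/4,\dots,3/4)$. Let $f=w$ outside $S$ and $f\le w$ on $S$, and let the initial agents be independent and uniform in $\Omega$. Suppose that $D>(1+\kappa)z$.

(1) For fixed $f$, fixed $\varepsilon$ and any box $S_0\subseteq S$ of positive volume, the probability that some agent enters $S_0$ tends to 1 as $T\to\infty$.

(2) If $\varepsilon\to0$ and $T\ge\varepsilon^{-D/\sigma-\eta}$ for a fixed $\eta>0$, then $\mathbb P\{\tau\le T\}\to1$.

The following heuristic explains the threshold. The steps in the $m$ nonzero coordinates have constant size, so the leaders approach $\mathbf x^*$ at the rate $t^{-1/m}$ of random search in dimension $m$. In a zero coordinate the step size is the size of the leaders, so it shrinks at least this fast. An agent guided by leaders of size $s$ reaches distance 1 with probability about $s^\kappa$. All $z$ coordinates must do so together, which leads to the series $\sum t^{-z\kappa/m}$.

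## 4. Escape analysis of the GWO with moving leaders

### 4.1 The exponent and a single iteration

**Lemma 1**

Let $M=\frac23(U_1+U_2+U_3)$ with independent $U_k\sim U[-1,1]$. Then $\mathbb E|M|^r=\psi(r)$ for all real $r\ge0$. The equation $\psi(r)=1$ has one positive root $\kappa$, with $\psi<1$ on $(0,\kappa)$ and $\psi>1$ on $(\kappa,\infty)$. The root is irrational and lies in $(6.47,6.48)$.

Hence the boundary case $D=(1+\kappa)z$ never occurs.

Consider one coordinate of (2.1), with old position $x$, leaders $p_1,p_2,p_3$ and new position $x'$. Write $\bar p$ and $\bar A$ for the averages over $k$. Put $s=\max_k|p_k|$ and $L=\max(|x|,s)$.

**Lemma 2**

If $L>0$ and $0<a\le2$, then $x'$ has a density $h$ with the following properties.

(1) We have $\big|x'-\bar A|x|\big|\le5s$. Hence $|x'|\le2|x|+5s$ and $\mathbb E|x'|\le\frac23|x|+5s$. For each $1\le r<\kappa$ there is $\lambda<1$ with $\mathbb E|x'|^r\le\lambda|x|^r+Ks^r$.

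(2) We have $h(y)\le1/(2|y-\bar p|)$. If $\max(|x|,|p_k|)\ge L/4$ for at least two indices $k$, then $h\le48/(aL)$.

(3) If $a\ge1.9$, then $\mathbb P\{|x'|\ge\max(1.5|x|,s/2)\}\ge c$. Moreover, $h(y)\ge c/L$ whenever $|y|\le L/6$ or $|y-\bar p|\le L/2$.

(4) If $a\ge1.9$, then $c\min(1,u/L)\le\mathbb P\{|x'|\le u\}\le K\min(1,u/L)$ for all $u>0$.

Whenever Lemma 2 is applied to a random swarm below, the initial swarm has a density. Almost surely no coordinate of an agent or leader is then ever zero, so $L>0$. For a given agent, let $L_j$ be the value of $L$ in coordinate $j$, and put $\Pi(r)=\prod_{j=1}^D\min(1,r/L_j)$.

**Lemma 3**

Suppose that the leaders are in $\Omega$ and $a\ge1.9$. For $0<r\le1$, the agent's next position satisfies

$$c\,\Pi(r)\le\mathbb P\{\mathbf x'\in\Sigma(r)\}\le\mathbb P\{\mathbf x'\in B(r)\}\le K\,\Pi(r)\le Kr^m. \tag{4.1}$$

For $j\le z$ and $0<\xi\le1$,

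$$\mathbb P\{\mathbf x'\in B(r),\ |x_j'|\le\xi\min(r,L_j)\}\le K\xi\,\Pi(r). \tag{4.2}$$

The constants do not depend on the agent's current position.

### 4.2 Contraction of the leaders

In this subsection the GWO runs on a well $w$, and the initial swarm has any density supported in $V^N$. The constants do not depend on this density.

**Lemma 4**

For $0<\alpha<1/m$ and integers $1\le t_0\le T$,

$$\mathbb P\{\text{all leaders lie in }B(t^{-\alpha})\text{ at every time }t\in[t_0,T]\}\ge1-K/t_0.$$

Selection makes the coordinates of an agent dependent. The next lemma shows that their tail exponents still add up.

**Lemma 5**

Let $\delta>0$ and $\beta<z\kappa/m$. There is $t_0$, independent of $T$, such that for $T\ge t_0$ there are events $E_{t_0}\supseteq\dots\supseteq E_T$ with the following properties. The event $E_t$ is determined by the run up to time $t$, and on $E_t$ the leaders at time $t$ lie in $B(1/16)$. Moreover, $\mathbb P(E_T)\ge1-\delta$, and for each $d>0$ and each agent $i$,

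$$\mathbb P\Big(E_t\cap\Big\{\min_{j\le z}|x_{ij}(t)|\ge d\Big\}\Big)\le K_d\,t^{-\beta}. \tag{4.3}$$

Proposition 1 follows by summing (4.3) over time.

### 4.3 A replacement for the stagnation assumption

Lemma 6 of [3] says that the limiting density under stagnation does not vanish. We need a quantitative version that holds after logarithmically many steps.

**Lemma 6**

For each $\eta\in(0,1)$ there are $a_\eta\in[1.9,2)$ and $c,K$ with the following property. Run one coordinate from $x(0)$, with frozen leaders of scale $s>0$ and any deterministic sequence of parameters $a\in[a_\eta,2]$. If $R\ge1$ and $\ell\ge K\log(1+R+|x(0)|/s)$, then the density of $x(\ell)$ is at least

$$c\,s^{-1}R^{-1-\kappa-2\eta}\qquad\text{on }[-Rs,Rs].$$

This gives a convergence criterion for an arbitrary objective, in which the leaders may move and shrink.

**Lemma 7**

Fix $b\ge1$ and $\gamma,\theta>0$, and then fix a sufficiently small $\delta>0$. Let $S_0\subseteq[-b,b]^D$ be a box, possibly depending on $T$, whose volume satisfies

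$$|S_0|\,T^{1-\kappa\gamma}\ge T^{2\theta}. \tag{4.4}$$

Let the initial swarm have a density, with all agents in $[-b,b]^D$. The probability that the following statements all hold up to time $\delta T$ tends to 0 as $T\to\infty$:

(1) no agent enters $S_0$;

(2) the leaders stay in $[-b,b]^D$ and $\prod_js_j(t)\ge T^{-\gamma}$;

(3) the leaders change in at most $T^\theta$ iterations.

The convergence is uniform over objectives. It also holds under the stagnation assumption.

The terraces are designed to secure (2) and (3). Three visits to a terrace prevent any further acceptance at that level. This leaves too few acceptances for the zero coordinates to collapse much faster than $t^{-1/m}$.

**Lemma 8**

Take $w,\mathbf g,f$ and the initialization of Proposition 2, with any $z,m\ge1$. Let $S_0\subseteq S$ be either $S$ itself or a box of positive volume independent of $T$. Let $\tau_0$ be the first time at which an agent is in $S_0$. Fix $\gamma>z/m$ and $\theta>0$. With probability tending to 1 as $T\to\infty$, up to time $\min(\tau_0-1,T/40)$ the leaders stay in $\Omega$, satisfy $\prod_js_j(t)\ge T^{-\gamma}$, and change in at most $T^\theta$ iterations.

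Proposition 2 follows from Lemmas 7 and 8.

## 5. Examples and discussions

### 5.1 The critical dimension

With $w$ and $\mathbf g$ as in Proposition 2, put

$$f_\varepsilon(\mathbf x)=w(\mathbf x)-2\max\{0,\,1-\lVert\mathbf x-\mathbf g\rVert_\infty/\varepsilon\}. \tag{5.1}$$

This function is Lipschitz and coercive. Its only global minimizer is $\mathbf g$, because $w$ is nonnegative and 1-Lipschitz and $f_\varepsilon(\mathbf g)<0$. It therefore satisfies the assumptions of [3]. Propositions 1(1) and 2(1) give the following.

**Corollary 1**

Fix $N\ge3$ and $1\le z<D$, and initialize the GWO uniformly in $\Omega$. For all sufficiently small $\varepsilon$, it is globally convergent on $f_\varepsilon$ if and only if $D>(1+\kappa)z$.

Table II Least dimension with global convergence on $f_\varepsilon$ for small $\varepsilon$

| $z$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $D$ | 8 | 15 | 23 | 30 | 38 |

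Failure below the threshold needs neither terraces nor a small target.

**Corollary 2**

Let $f$ be continuous and coercive, and $C^2$ near a local minimizer $\mathbf x^*$ with positive definite Hessian. Suppose that exactly the first $z$ coordinates of $\mathbf x^*$ vanish and that $z<D<(1+\kappa)z$. Suppose also that $f>f(\mathbf x^*)$ at every other point of $\bigcup_{j\le z}\{x_j=0\}$. Initialize the GWO uniformly in any box with $\mathbf x^*$ in its interior. Then there is $c>0$ such that, for every $T$, with probability at least $c$ the GWO finds no point better than $\mathbf x^*$.

For $2\le D\le7$, this applies to

$$f(\mathbf x)=3x_1^4-16x_1^3+18x_1^2+\sum_{j=2}^D(x_j-5)^2.$$

The local minimum at $(0,5,\dots,5)$ has value 0, and the global minimum at $(3,5,\dots,5)$ has value $-27$.

### 5.2 Discussions

Suppose that the leaders are frozen at the best three initial agents in $\Omega$. For any $\gamma>0$, statement (2) of Lemma 7 then holds with probability tending to 1, and statement (3) is trivial. The frozen GWO is therefore globally convergent on $f_\varepsilon$ in every dimension. It enters $S$ with probability tending to 1 as soon as $T\ge\varepsilon^{-D-\eta}$.

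Moving the leaders thus destroys convergence below the threshold. Above the threshold it raises the exponent to exactly $D/\sigma$. For $D=8$ and $z=1$ this is $56/(7-\kappa)$, which lies between 105 and 108. The comparison proposed in [3, section 5.2] is reversed in both regimes.

Lemma 7 also marks the limit of the stagnation argument, since $\kappa$ in (4.4) cannot be replaced by any $\kappa'<\kappa$. Otherwise, choose $z,m$ with $\kappa'<m/z<\kappa$. Lemma 8 would then give $\mathbb P\{\tau\le T\}\to1$ on $f_\varepsilon$ for every fixed $\varepsilon$, contradicting Proposition 1(1).

## 6. Conclusion

The moment transition found by Wang and Shi also governs the GWO with moving leaders. For wells at a point with $1\le z<D$ zero coordinates, the threshold $D=(1+\kappa)z$ and the escape exponent $D/\sigma$ are lower bounds for every well, and the terraced well attains them.

The matching upper bound is proved only for the terraced well. We do not determine whether the GWO escapes a nondegenerate minimum above the threshold. Our results keep $N$ and $D$ fixed and use no boundary handling, and the probability $c$ in Corollary 2 may be small.

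## Appendix

### Proof of lemma 1

The function $F(y)=\operatorname{sgn}(y)|y|^{r+3}/((r+1)(r+2)(r+3))$ has third derivative $|y|^r$. Hence

$$\mathbb E|U_1+U_2+U_3|^r=\tfrac18\big(F(3)-3F(1)+3F(-1)-F(-3)\big),$$

which gives (2.2). It follows that $\psi$ is strictly convex with $\psi(0)=1$. The values $\psi(6.47)\approx0.9986$ and $\psi(6.48)\approx1.0019$ locate the root.

Suppose that $\kappa$ is rational. It is not an integer, so $u=2^\kappa$ and $v=(2/3)^\kappa$ are irrational, and each has a rational power. Let $d\ge2$ be least with $u^d\in\mathbb Q$. All conjugates of $u$ have modulus $u$ and their product is rational. Hence $u$ has degree $d$ and minimal polynomial $X^d-u^d$. So $u$, and likewise $v$, has trace zero from $\mathbb Q(u,v)$ to $\mathbb Q$. Taking traces in

$$27u-3v=4(\kappa+1)(\kappa+2)(\kappa+3)$$

gives a contradiction. □

### Proof of lemma 2

Put $d_k=|C_kp_k-x|$ and $\mu_k=\max(|x|,|p_k|)$. Given the $C_k$, the variable $x'-\bar p=\frac13\sum A_kd_k$ is a sum of independent centered uniform variables, almost surely not all degenerate. Its density is symmetric and nonincreasing on $[0,\infty)$. Averaging over the $C_k$ preserves these properties, as observed in [2].

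(1) The first inequality follows from $\big|d_k-|x|\big|\le2s$ and $|A_k|\le2$. Put $\lambda=\psi(r)^{1/r}<1$. Minkowski's inequality and convexity give

$$\mathbb E|x'|^r\le(\lambda|x|+5s)^r\le\lambda|x|^r+(1-\lambda)^{1-r}(5s)^r.$$

For $r=1$, use $\psi(1)=13/24<2/3$.

(2) The first bound follows from symmetry and monotonicity. For the second, we claim that $\mathbb P\{d_k\le u\}\le4u/\mu_k$ when $\mu_k>0$. If $|x|\le4|p_k|$, the probability is at most $u/|p_k|\le4u/\mu_k$. Otherwise $d_k\ge\mu_k/2$, and the claim again holds.

If two of the $\mu_k$ are at least $L/4$, independence gives $\mathbb P\{\max d_k\le u\}\le(16u/L)^2$. Integration yields $\mathbb E[1/\max d_k]\le32/L$. The conditional density is at most $3/(2a\max d_k)$, so $h\le48/(aL)$.

(3) The affine function $C\mapsto Cp_k-x$ on $[0,2]$ attains its largest modulus $\max(|x|,|2p_k-x|)\ge\mu_k$ at an endpoint. It keeps at least 90% of this modulus on the adjacent twentieth of the interval. So with probability at least $20^{-3}$ we have $d_k\ge0.9\mu_k$ for all $k$. On this event, $H=\frac a3\sum d_k$ satisfies

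$$H\le6L,\qquad0.9H\ge1.5\max(|x|,|\bar p|,L/3).$$

With further probability $20^{-3}$, all $A_k$ are at least $0.9a$, and then $x'-\bar p\in[0.9H,H]$. By monotonicity, the conditional density is at least $20^{-3}/(0.1H)$ on $|y-\bar p|\le0.9H$. This interval contains both ranges in the statement.

By symmetry, $x'-\bar p$ has modulus at least $0.9H$ and a prescribed sign with conditional probability at least $20^{-3}$. Choosing the sign of $\bar p$ gives $|x'|\ge0.9H\ge\max(1.5|x|,s/2)$.

(4) The lower bound follows from (3). The upper bound follows from (2) if two of the $\mu_k$ are at least $L/4$. Otherwise one leader has modulus $L$ and the other two have modulus below $L/4$. Then $|\bar p|\ge L/6$, so $h\le6/L$ on $[-L/12,L/12]$, which suffices. □

### Proof of lemma 3

Let $j>z$. All $|p_{kj}|$ lie in $[|x_j^*|-1,|x_j^*|+1]$, so $L_j\ge4$ and the condition in Lemma 2(2) holds. For $|y-x_j^*|\le1$ we also have $|y-\bar p_j|\le2\le L_j/2$. The density of $x'_j$ on this interval is therefore between $c/L_j$ and $K/L_j$. For $j\le z$, use Lemma 2(4).

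The coordinates of $\mathbf x'$ are conditionally independent, so these bounds multiply. For the shell, additionally require $|x'_D-x_D^*|\ge r/2$. For (4.2), apply Lemma 2(4) with $u=\xi\min(r,L_j)$. □

### Proof of lemma 4

We show that for large $u\le T$, with probability at least $1-K/u$, the leaders lie in $B((2u)^{-\alpha})$ at all times $t\ge u$. The lemma follows by summing over $u=t_0,2t_0,4t_0,\dots$, and by enlarging $K$ for small $t_0$.

*Stages.* Choose an integer $I$ so large that $\theta=\alpha/I$ satisfies

$$\chi:=m\alpha+(3m+4z)\theta<1.$$

Put $R_n=(2u)^{-n\theta}$. By (3.1), for large $u$,

$$\sup_{B(R_{n+1})}w<\inf_{\{\rho\ge R_n/2\}}w\qquad(1\le n\le I+2). \tag{A.1}$$

Stage 0 is reached at the start. Stage $n\ge1$ is reached when $w(\mathbf p_3)<\inf_{\{\rho\ge R_n\}}w$. After stage $n$ is reached, the leaders stay in $B(R_n)$ by (L1).

Let $0\le n<I$, and suppose that agent 1 visits $\Sigma(R_{n+4})$, $\Sigma(R_{n+3})$ and $\Sigma(R_{n+2})$ in this order. The three values increase by (A.1). By (L2) and (A.1), stage $n+1$ is then reached. So $3I$ prescribed visits suffice to reach stage $I$, where $R_I=(2u)^{-\alpha}$.

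*Blocks.* We have $a\ge1.9$ during $[1,u/20]$. Place in this interval $3I$ consecutive windows, one for each prescribed visit. Each window consists of at least $cu/\log^2u$ blocks of $\ell=\lceil\log^2u\rceil$ iterations.

The leaders stay in $\Omega$, so Lemma 2(1) gives $\mathbb E|x_{1j}(t)|\le K$. Hence $\lVert\mathbf x_1(t)\rVert_\infty\le u^2$ for all $t\le u$, except with probability $K/u$.

Condition on the past at the start of a block. Suppose that stage $n<I$ has been reached and that $\lVert\mathbf x_1\rVert_\infty\le u^2$. Throughout the block we have $s_j\le q_j$, where $q_j=R_n$ for $j\le z$ and $q_j=|x_j^*|+1$ otherwise. After $\ell-1$ iterations,

$$\mathbb E|x_{1j}|\le(2/3)^{\ell-1}u^2+15q_j\le16q_j.$$

With probability at least $1/2$, we then have $L_j\le32Dq_j$ for all $j$. By (4.1), the block ends in any prescribed one of the three shells with probability at least

$$c\,R_{n+4}^m\,(R_{n+4}/R_n)^z\ge c\,u^{-\chi}.$$

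By successive conditioning, the probability that some window misses its visit is at most

$$K/u+3I\exp(-cu^{1-\chi}/\log^2u)\le K'/u.\qquad\square$$

### Proof of lemma 5

Choose $0<\alpha<1/m$ and $1\le r<\kappa$ with $\alpha rz\ge\beta$. Let $E_t$ be the event that the leaders lie in $B(u^{-\alpha})$ at every time $u\in[t_0,t]$. By Lemma 4, we can fix $t_0$ with $t_0^{-\alpha}\le1/16$ and $\mathbb P(E_T)\ge1-\delta$.

For $J\subseteq\{1,\dots,z\}$, put

$$y_J(t)=\mathbb E\Big[\mathbf 1_{E_t}\prod_{j\in J}|x_{ij}(t)|^r\Big].$$

Given the past, the coordinates of $\mathbf x_i(t+1)$ are independent. For nonempty $J$, the inclusion $E_{t+1}\subseteq E_t$ and Lemma 2(1) give

$$y_J(t+1)\le\mathbb E\Big[\mathbf 1_{E_t}\prod_{j\in J}\big(\lambda|x_{ij}(t)|^r+Kt^{-\alpha r}\big)\Big]\le\lambda y_J(t)+K\sum_{J'\subsetneq J}t^{-\alpha r|J\setminus J'|}\,y_{J'}(t).$$

We have $y_\emptyset\le1$. The positions at time $t_0$ are bounded deterministically by Lemma 2(1). Since $\lambda<1$, induction on $|J|$ gives $y_J(t)\le Kt^{-\alpha r|J|}$. Markov's inequality with $J=\{1,\dots,z\}$ proves (4.3). □

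### Proof of proposition 1

Run the GWO on $f$ and on $w$ with the same random numbers. The agents coincide up to and including time $\tau$, so we may work with $w$. Take $t_0$ and $E_t$ from Lemma 5.

An initial agent lies in $S$ with probability at most $K\varepsilon^D$. For $t<t_0$ and $t\le T-1$, we have $a\ge2/(t+1)\ge2/t_0$. Lemma 2(2), applied to coordinate $D$, then gives $\mathbb P\{\tau\le\min(t_0,T)\}\le K\varepsilon$.

Now let $t_0\le t<T$ and work on $E_t$. Every $\mathbf y\in S$ has $|y_j-x_j^*|\ge5/8$, and so $|y_j-\bar p_j|\ge1/2$. By Lemma 2(2), the conditional probability that $\mathbf x_i(t+1)\in S$ is at most $(2\varepsilon)^D$. By Lemma 2(1), this probability is zero unless $2|x_{ij}(t)|+5/16\ge5/8$ for all $j\le z$. Thus (4.3) with $d=1/8$ gives

$$\mathbb P(E_t\cap\{\mathbf x_i(t+1)\in S\})\le K\varepsilon^Dt^{-\beta}.$$

Summing over $i$ and $t$, and adding $\mathbb P(E_T^c)\le\delta$, proves (3.3).

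For (1), choose $\beta>1$. For (2), choose $\beta$ so close to $1-\sigma$ that $(1-\beta)(D/\sigma-\eta)<D$. In both cases let $\varepsilon\to0$ and then $\delta\to0$. □

### Proof of lemma 6

By scaling, take $s=1$. After adjusting $c$ and $K$, it suffices to treat large $R$.

*Growth.* Put $r_1=\kappa+\eta/2$, and choose $a_\eta$ with $(a_\eta/2)^{r_1}\psi(r_1)>1$. Let $W_n$ be a product of $n$ independent copies of $(a_\eta/2)|M|$, so that $\mathbb EW_n^{r_1}\to\infty$. There are $n$ and $\Lambda\ge2$ with

$$\mathbb P\{W_n\ge2\Lambda\}\ge\Lambda^{-\kappa-\eta},$$

since otherwise integrating the tail would bound $\mathbb EW_n^{r_1}$ uniformly in $n$. Fix such $n$ and $\Lambda$.

Iterating Lemma 2(1) gives $|x(t+n)|\ge W|x(t)|-5\cdot2^n$, where $W$ has the law of $W_n$ and is independent of the past. So if $|x(t)|\ge5\cdot2^n$, then $|x(t+n)|\ge\Lambda|x(t)|$ with conditional probability at least $\Lambda^{-\kappa-\eta}$.

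By Lemma 2(3), there is $n_0$ such that, from any position, $|x|\ge5\cdot2^n$ after exactly $n_0$ steps with probability at least $c$. Apply these two facts to the last $n_0+n\lceil\log_\Lambda(6R)\rceil$ steps before time $\ell-1$. This gives

$$\mathbb P\{|x(\ell-1)|\ge6R\}\ge cR^{-\kappa-\eta}.$$

*Landing.* Choose $1\le r<\kappa$ with $r(1+\eta)>\kappa+\eta$, which is possible because $\kappa>1$. Lemma 2(1) and the assumption on $\ell$ give $\mathbb E|x(\ell-1)|^r\le K$. Hence $\mathbb P\{|x(\ell-1)|>R^{1+\eta}\}=o(R^{-\kappa-\eta})$, and

$$\mathbb P\{6R\le|x(\ell-1)|\le R^{1+\eta}\}\ge cR^{-\kappa-\eta}.$$

On this event, Lemma 2(3) bounds the conditional density of $x(\ell)$ on $[-R,R]$ below by $cR^{-1-\eta}$. □

### Proof of lemma 7

Choose $\eta\in(0,1)$ with $2\eta\gamma\le\theta/2$, and take $\delta\le1-a_\eta/2$. Divide $[1,\delta T]$ into blocks of $\ell=\lceil\log^2T\rceil$ iterations, discarding the remainder. Call a block *regular* if, at its start, the bounds in statement (2) hold and $\lVert\mathbf x_1\rVert_\infty\le T^2$.

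In each block, run a copy of agent 1 that uses the same random numbers but keeps the leaders present at the start of the block. Given the past, the coordinates of this copy are independent. In a regular block we have $b^{-D}T^{-\gamma}\le s_j\le b$, so for large $T$ Lemma 6 applies with $R=b/s_j$. By (4.4), the copy ends in $S_0$ with conditional probability at least

$$c\,|S_0|\prod_js_j^{\kappa+2\eta}\ge c\,|S_0|\,T^{-\gamma(\kappa+2\eta)}\ge c\,T^{-1+3\theta/2}.$$

Mark a block if it is irregular or its copy ends in $S_0$. The number of marked blocks stochastically dominates a binomial variable with mean at least $cT^{3\theta/2}/\log^2T$. It therefore exceeds $T^\theta$ with probability tending to 1.

By Lemma 2(1), the expectation of $|x_{1j}(t)|$, restricted to the event that all earlier leaders lie in $[-b,b]^D$, is at most $15b$. So the probability that statement (2) holds and some block is irregular is at most $K/T$.

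Finally, suppose that all blocks are regular and statement (1) holds. The leaders must change in each marked block, since otherwise agent 1 would equal its copy and enter $S_0$. More than $T^\theta$ marked blocks would then contradict statement (3). □

### Proof of lemma 8

The initial values are at most $\phi(1)$, and $f\ge\phi(1)$ outside $\Omega$. So the leaders stay in $\Omega$. Note also that $S\subseteq\{5/8\le\rho\le7/8\}$ meets no terrace.

Choose $\alpha$ with $1/m<\alpha<\gamma/z$, and let $\nu$ be the least integer with $r_\nu\le T^{-\alpha}$. Then

$$\nu\asymp(\log T)^{1/3},\qquad r_\nu=T^{-\alpha-o(1)}.$$

We establish four events, each with probability tending to 1.

*Event 1: no solution generated in an iteration $t\le T/20$ lies in $B(r_\nu)$, and $s_j(1)\ge r_\nu$ for all $j$.* By (4.1), the first condition fails with probability at most $KTr_\nu^m\to0$. The second fails with probability at most $Kr_\nu$.

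*Event 2: few solutions outside $S$ are accepted.* For $n<\nu$, let $Y_n$ count the pairs $(i,t)$ with

$$t\le T/20,\qquad f(\mathbf p_3(t))>\phi(r_{n+1}),\qquad\mathbf x_i(t+1)\in B(r_n).$$

Let $Z_n$ count those pairs whose solution also lies in $\Sigma(r_n/2)$. On this shell $f=\phi(r_{n+1})$, because $r_{n+1}\le r_n/4$. By (L2), the counting stops after the iteration containing the third such solution, so $Z_n\le N+2$.

The condition on $\mathbf p_3(t)$ is determined before $\mathbf x_i(t+1)$ is drawn, and $\Pi(r_n)\le2^D\Pi(r_n/2)$. Summing the conditional probabilities in (4.1) therefore gives

$$\mathbb EY_n\le K\,\mathbb EZ_n\le K'.$$

Hence $\sum_{n<\nu}Y_n\le\nu^2$, except with probability $K/\nu$. This is Event 2.

An accepted solution outside $S$ with $r_{n+1}<\rho\le r_n$ has value at least $\phi(r_{n+1})$, so it is counted by $Y_n$. On Event 1, every accepted solution outside $S$ in this period is therefore counted by some $Y_n$ with $n<\nu$.

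*Event 3: no counted solution has an exceptionally small coordinate.* Use (4.2) with $\xi=\nu^{-2}$ in the same comparison. The expected number of solutions counted by $Y_n$ for which

$$|x_{ij}(t+1)|\le\nu^{-2}\min(r_n,s_j(t))\quad\text{for some }j\le z$$

is at most $K\nu^{-2}$. Except with probability $K/\nu$, there is no such solution for any $n<\nu$.

*Event 4: some agent is in $S$ at no more than $\nu^2$ times $t\le\min(\tau_0-1,T/40)$.* This is automatic if $S_0=S$, so let $S_0$ be fixed. Put $b=1+\lVert\mathbf x^*\rVert_\infty$.

All coordinates of an agent in $S$ have modulus between $5/8$ and $b$. By Lemma 2(3), with probability at least $c$ they all exceed $6b$ after a fixed number $n_1$ of steps. By Lemma 2(1), they are then still bounded by a constant. One more step lands in $S_0$ with probability at least $c|S_0|$, again by Lemma 2(3). These estimates hold however the leaders move in $\Omega$. For large $T$ and $t\le T/40$, it follows that

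$$\mathbb P\{t<\tau_0\le t+n_1+1\}\ge c\,|S_0|\;\mathbb P\{\tau_0>t,\ \text{some }\mathbf x_i(t)\in S\}.$$

Summing over $t$ bounds the expected number of the times in question by $(n_1+1)/(c|S_0|)$. Markov's inequality gives Event 4.

*Combining the events.* On all four events, up to time $\min(\tau_0-1,T/40)$ the leaders change in at most $2\nu^2$ iterations. This is at most $T^\theta$ for large $T$.

After each such iteration, the last accepted solution is a leader. If it lies in $S$, its coordinates have modulus at least $5/8$. Otherwise Event 3 applies to it. In either case, for $j\le z$, the quantity $\min(r_\nu,s_j)$ is multiplied by at least $\nu^{-2}$. Hence

$$s_j(t)\ge r_\nu\,\nu^{-4\nu^2}=T^{-\alpha-o(1)}\qquad(j\le z),$$

because $\nu^2\log\nu=o(\log T)$. For $j>z$ we have $s_j\ge4$. Since $z\alpha<\gamma$, the lemma follows. □

### Proof of proposition 2

In part (2), take $S_0=S$. In both parts $T\to\infty$, and there is a fixed $\sigma'<\sigma$ with $|S_0|\ge T^{-\sigma'}$ for large $T$. Choose $\gamma>z/m$ and $\theta>0$ with $1-\kappa\gamma-\sigma'\ge2\theta$. Then (4.4) holds.

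Apply Lemma 7 with $b=1+\lVert\mathbf x^*\rVert_\infty$ and a sufficiently small $\delta\le1/40$. By Lemma 8, outside an event of vanishing probability, $\tau_0>\delta T$ implies all three statements of Lemma 7. Therefore $\mathbb P\{\tau_0>\delta T\}\to0$. □

### Proof of corollary 2

Dilate so that the normalization of section 3.1 holds. The set $\{\mathbf x\ne\mathbf x^*:f(\mathbf x)\le f(\mathbf x^*)\}$ is compact and misses the hyperplanes $\{x_j=0\}$, $j\le z$. It therefore lies in

$$G=\Big\{\mathbf x:\min_{j\le z}|x_j|>d\Big\}$$

for some $d>0$. Put $w=f$ outside $G$ and $w=f(\mathbf x^*)+1$ on $G$. Then $w$ is a well, and the runs on $f$ and $w$ coincide until an agent enters $G$.

Apply Lemma 5 to $w$ with $\delta=1/4$ and $1<\beta<z\kappa/m$. Choose $t_1\ge t_0$ with $NK_d\sum_{t\ge t_1}t^{-\beta}\le1/4$. Choose $r$ so small that $7^{t_1}r\le d$ and that $B(r)$ lies both in $V$ and in the initialization box.

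Condition on all agents starting in $B(r)$. This event has a positive probability independent of $T$. By Lemma 2(1), the largest modulus among the first $z$ coordinates of the agents and leaders grows by a factor of at most 7 per iteration. So no agent enters $G$ up to time $t_1$. By Lemma 5, an agent enters $G$ later with conditional probability at most $1/2$. □

## Reference

[1] S. Mirjalili, S. M. Mirjalili, A. Lewis, Grey wolf optimizer, Advances in Engineering Software, 69 (2014) 46-61.

[2] H. Wang, L. Shi, A theoretical framework and some promising findings of grey wolf optimizer, part I, arXiv preprint, 2022.

[3] H. Wang, L. Shi, A theoretical framework and some promising findings of grey wolf optimizer, part II: global convergence analysis, arXiv preprint, 2022.

[4] F. J. Solis, R. J.-B. Wets, Minimization by random search techniques, Mathematics of Operations Research, 6.1 (1981) 19-30.

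[5] G. Rudolph, Self-adaptive mutations may lead to premature convergence, IEEE Transactions on Evolutionary Computation, 5.4 (2001) 410-414.

[6] T. Glasmachers, Global convergence of the (1+1) evolution strategy, arXiv:1706.02887, 2017.

[7] C. Huang, Z. Zhang, Non-convergence analysis of probabilistic direct search, arXiv:2606.01320, 2026.

[8] R. Vrabel, Invariant coordinate subspaces and reachability obstructions in multiobjective swarm optimization, arXiv:2612.01385, 2026.

[9] P. Niu, S. Niu, N. Liu, L. Chang, The defect of the Grey Wolf optimization algorithm and its verification method, Knowledge-Based Systems, 171 (2019) 37-43.

[10] X. Zhou, Stagnation in evolutionary algorithms: convergence ≠ optimality, arXiv:2505.01036, 2025.

[11] H. Kesten, Random difference equations and renewal theory for products of random matrices, Acta Mathematica, 131 (1973) 207-248.

[12] C. M. Goldie, Implicit renewal theory and tails of solutions of random equations, Annals of Applied Probability, 1.1 (1991) 126-166.

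[13] D. Aldous, P. Diaconis, Longest increasing subsequences: from patience sorting to the Baik-Deift-Johansson theorem, Bulletin of the American Mathematical Society, 36.4 (1999) 413-432.
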